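# PRIVATE GAUSSIAN OPTIMIZATION: WHEN PRIVACY IS FREE, AND WHAT IT COSTS OTHERWISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the maximization of $\langle G,t\rangle$ over an arbitrary finite set $T\subset\mathbb R^N$ under pure differential privacy, where the data $G$ is a standard Gaussian vector. A private output can shift the conditional mean of each record only slightly. Let $K_\eta$ be the best value of any rule, private or not, that shifts no record by more than $\eta$. Our main result is that this necessary condition is essentially sufficient. For every $T$ and every grouping of coordinates into records, a budget of $O_\delta(\eta\log(2+1/\eta)+\eta^2)$ attains $K_\eta$ up to a $\delta$ fraction of the non-private optimum. This gives an exact criterion for privacy to be asymptotically free. When records are single entries and $\varepsilon\le1$, we also show that the optimal private value is $K_\varepsilon$ up to a factor $O(\log^2(2+1/\varepsilon))$. No constant depends on $N$, on $T$, or on the size of a record. The main tool is a composition theorem that lets any number of exponential mechanisms share one pure privacy budget while perturbing only a small fraction of the records.

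## 1 INTRODUCTION

Many random optimization problems have a common form. A finite set $T\subset\mathbb R^N$ is known, a vector $G$ of independent standard Gaussians is observed, and one seeks $t\in T$ making $\langle G,t\rangle$ large. Densest submatrices, assignments, last-passage paths and spin glass ground states are all examples. The expected optimum is the Gaussian width $w(T)$, which the majorizing measure theorem (Talagrand, 1987) determines up to a universal constant. We ask for the corresponding answer when $t$ must be chosen with $\varepsilon$-differential privacy ($\varepsilon$-DP).

Anonymous (2026) studied the densest $k\times k$ submatrix of an $n\times n$ matrix. That paper found privacy to be asymptotically free for large $k$, and explained its failure for small $k$ by looking at one record at a time: the output of a private mechanism cannot move the conditional mean of a record by much. The argument uses very little of the definition. Privacy constrains a mechanism on every input, whereas the argument averages over all the other records. We show that it nevertheless captures the price of privacy in every Gaussian optimization problem, once it is combined with the requirement that the conditional means come from an actual selection rule. We write $K_\eta(T)$ for the best value of a rule that moves no record by more than $\eta$.

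Our primary contribution is a mechanism that converts this relaxation into true privacy with an arbitrarily small loss in value (Theorem 3.3). It follows that a sequence of problems can be solved to within $1-o(1)$ at every fixed budget if and only if $K_\eta=(1-o(1))w$ for every fixed $\eta$. A general set $T$ has structure at unboundedly many scales, and our mechanism makes one selection per scale. Basic composition would charge for each of them. We avoid this by giving each record a hidden random *veto*, almost always zero, which penalizes the candidates that use the record (Theorem 3.2).

Our second contribution covers problems in which privacy is expensive. Under entry-level privacy we determine the optimal private value up to a factor $O(\log^2(2+1/\varepsilon))$, however small that value is compared with $w$ (Theorem 4.2). By duality, the answer is the cheapest way to split $T$ into a part controlled by the one-record bound and a part controlled by Gaussian width.

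Table 1: The optimal $\varepsilon$-DP value $V_\varepsilon$, with $L=\log(2+1/\varepsilon)$.

| problems | records | budget | lower bound | upper bound |
|---|---|---|---|---|
| any $T$ | arbitrary | $\varepsilon\le1$ | $K_{c_\delta\varepsilon/L}-\delta w$ (Thm. 3.3) | $K_\varepsilon$ |
| any $T$ | arbitrary | $\varepsilon\ge1$ | $K_{c_\delta\sqrt\varepsilon}-\delta w$ (Cor. 5.1) | $K_{\sqrt{2\varepsilon}}$ |
| any $T$ | entries | $\varepsilon\le1$ | $cK_\varepsilon/L^2$ (Thm. 4.2) | $K_\varepsilon$ |
| $T\subset\{0,1\}^N$ | entries | $\varepsilon\le1$ | $cK_\varepsilon$ (Thm. 3.1) | $K_\varepsilon$ |

Privacy holds on all real inputs, and utility is measured on Gaussian inputs. The results are information-theoretic, and we make no claim of polynomial running time.

### 1.1 Further related work

The one-record bound goes back to work on adaptive data analysis (Dwork et al., 2015), and bounds on selection bias by mutual information to Russo & Zou (2016). Decompositions into an $\ell_1$ part and a Gaussian part characterize Bernoulli processes (Bednorz & Latała, 2014). Together with randomized response, that theorem determines the entry-level private value up to a factor $O(1/\varepsilon)$, which leaves open when privacy is free.

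Our basic step is the exponential mechanism (McSherry & Talwar, 2007). Gupta et al. (2010) showed that repeated monotone selections can be charged only for the selected candidates, under approximate privacy. Ghazi et al. (2024) obtained pure privacy by subsampling at rate about $\varepsilon$. That is too costly here, since even for $T=\{\pm(1,\dots,1)\}$ it retains only about a $\sqrt\varepsilon$ fraction of the optimum. Zou (2026) obtains pure privacy for a sequence of selections in query release by smoothing the input with Laplace noise. Vetoes are also a hidden perturbation of the input, but they are sparse and the guarantee does not depend on the number of rounds.

The look-ahead in our trees is the nested logit of McFadden (1978). Appendix D uses an area inequality of Zadik (2026) and the planting and resampling idea of Mossel et al. (2025).

### 1.2 Outline

Section 2 defines the problem and the relaxation. Section 3 presents the mechanism and the main theorem. Section 4 gives the upper bound and the order of the private value, and Section 5 treats row-level privacy. The appendices contain the proofs.

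## 2 PROBLEM FORMULATION

### 2.1 Gaussian optimization

Throughout, $G\sim N(0,I_N)$, the set $T\subset\mathbb R^N$ is finite with $|T|\ge2$, and $w=w(T)=\mathbb E\max_{t\in T}\langle G,t\rangle$. The coordinates are partitioned into *records*, and $v_i$ is the block of a vector $v$ belonging to record $i$. With $|\cdot|$ the Euclidean norm, put
$$\|v\|_1=\sum_i|v_i|,\qquad \|v\|_\infty=\max_i|v_i|.$$
For a random vector, $\|U\|_2=(\mathbb E|U|^2)^{1/2}$. We write $g$ for a scalar standard Gaussian and $I(\cdot\,;\cdot)$ for mutual information. The letters $c,C$ denote positive universal constants, and subscripts show any dependence on parameters.

### 2.2 Differential privacy and the bias of a selection

A mechanism $\mathcal A$ is *$\varepsilon$-DP* if $\Pr[\mathcal A(x)=t]\le e^\varepsilon\Pr[\mathcal A(x')=t]$ for all outputs $t$ and all $x,x'\in\mathbb R^N$ that differ in one record. Privacy is *entry-level* when each record is one coordinate. The private value is
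$$V_\varepsilon(T)=\sup_{\mathcal A\ \varepsilon\text{-DP}}\mathbb E\langle G,\mathcal A(G)\rangle ,$$
where $\mathcal A$ takes values in $T$.

**Definition 2.1 (Bias).** A *selection* is a random element $\tau$ of $T$, jointly distributed with $G$. Its *bias* is the largest value of $\|\mathbb E[G\mid\tau=t]\|_\infty$ over the support of $\tau$. Let $K_\eta(T)$ be the maximum of $\mathbb E\langle G,\tau\rangle$ over selections of bias at most $\eta$.

**Lemma 2.2 (Duality, proved in Appendix A).** *The maximum is attained, $K_\eta$ is nondecreasing in $\eta$, and $K_\eta/\eta$ is nonincreasing. Moreover*
$$K_\eta(T)=\inf_{a:T\to\mathbb R^N}\mathbb E\max_{t\in T}\big\{\langle G,a(t)\rangle+\eta\|t-a(t)\|_1\big\}.$$
*Consequently $K_\eta\le K_\eta'\le2K_\eta$, where*
$$K'_\eta(T)=\inf\Big\{\eta\sup_{t\in T_1}\|t\|_1+w(T_2)\ :\ T\subset T_1+T_2\Big\}.$$

## 3 THE VETO TREE MECHANISM

We start with a case in which one selection is enough. We then define the general mechanism, state the main theorem, and explain why it works.

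### 3.1 Warm-up: set systems

**Theorem 3.1 (Set systems, proved in Appendix E).** *If $T\subset\{0,1\}^N$, privacy is entry-level, and $\varepsilon\le1$, then $cK_\varepsilon\le V_\varepsilon\le K_\varepsilon$.*

For $0/1$ vectors, $\ell_1$ distance equals squared Euclidean distance. The budget therefore singles out one resolution, and an exponential mechanism on a net at that resolution suffices. For a general $T$, a record may carry a large coefficient in one candidate and a tiny one in another. It can then matter at many resolutions, and which one is relevant depends on the data.

### 3.2 The mechanism

Fix a charge limit $\beta>0$, a clipping level $\theta\ge1$ and a veto probability $p\in(0,1)$, and put $b=2\theta+1/\beta$. Take a finite rooted tree in which every non-root node $v$ has a *tilt* $\lambda_v\in\mathbb R^N$, an *offset* $\psi_v\in\mathbb R$ and a *look-ahead weight* $\gamma_v\in[0,\frac34]$. We require that
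$$\sum_{v\text{ on the path}}|\lambda_{v,i}|\le\beta\qquad\text{for every record $i$ and every root-to-leaf path.}\tag{1}$$

**Algorithm 1** $\mathcal M_{\mathrm{veto}}$: veto tree mechanism on input $x$

1. For each record, draw an independent hidden veto $\omega_i\in\{0,1,\dots\}$ with $\Pr[\omega_i=k]=(1-p)p^k$.
2. With $\operatorname{clip}_\theta$ denoting projection onto $[-\theta,\theta]$, define the score of a tilt by
$$S(\lambda)=\sum_{i:\lambda_i\ne0}|\lambda_i|\Big(\operatorname{clip}_\theta\big\langle\lambda_i/|\lambda_i|,\,x_i\big\rangle-b(\omega_i-\mathbb E\omega_i)\Big).$$
3. Set $F_v=0$ at the leaves, and $F_v=\log\sum_{u\text{ child of }v}\exp\big(S(\lambda_u)+\psi_u+\gamma_uF_u\big)$ elsewhere.
4. Starting at the root, move from $v$ to its child $u$ with probability $\exp\big(S(\lambda_u)+\psi_u+\gamma_uF_u-F_v\big)$. Return the path.

When all $\gamma_v$ vanish, this is an adaptive sequence of exponential mechanisms that share their vetoes.

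**Theorem 3.2 (Privacy, proved in Appendix B).** *Whatever the size and depth of the tree, $\mathcal M_{\mathrm{veto}}$ is $\varepsilon$-DP with*
$$\varepsilon=2\theta\beta+\min\{1,9\theta\beta\}\big(1+2\theta\beta+\log(1/p)\big).$$

### 3.3 Main result

Let $h(\eta)=\eta\log(2+1/\eta)+\eta^2$. This function is increasing, and $h(A\eta)\le A^2h(\eta)$ for $A\ge1$.

**Theorem 3.3 (Small bias can be made private, proved in Appendix C).** *For every $\delta\in(0,1)$ there is $C_\delta$ such that, for every $N$, every partition into records, every finite $T\subset\mathbb R^N$ and every $\eta>0$,*
$$V_\varepsilon(T)\ \ge\ K_\eta(T)-\delta\,w(T)\qquad\text{whenever }\varepsilon\ge C_\delta\,h(\eta).$$

In the other direction, $V_\varepsilon\le K_\varepsilon$ for $\varepsilon\le1$ (Theorem 4.1). Since $h(\eta)\to0$ as $\eta\to0$, the two bounds meet with no loss in the constant.

**Corollary 3.4 (When privacy is free).** *For any sequence of problems $T_n$, in any dimensions and with any records,*
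$$\lim_{\varepsilon\downarrow0}\ \liminf_{n\to\infty}\frac{V_\varepsilon(T_n)}{w(T_n)}\ =\ \lim_{\eta\downarrow0}\ \liminf_{n\to\infty}\frac{K_\eta(T_n)}{w(T_n)}.$$
*In particular, $V_\varepsilon=(1-o(1))w$ for every fixed $\varepsilon>0$ if and only if $K_\eta=(1-o(1))w$ for every fixed $\eta>0$.*

For example, privacy is free whenever the bias of the exact maximizer tends to zero.

### 3.4 Why vetoes

Condition (1) limits the effect of a record on the scores of the selected nodes. It does not limit the effect on the normalizing constants. At every level, the record may support a strong candidate that is then not selected, and the privacy loss from these rejections grows with the depth.

A veto suppresses those same candidates. If their total influence on a given path is large, then one more veto makes that path exponentially more likely, at a prior cost of only $p$. Given the path, the hidden veto is therefore typically large enough to bring the total influence down to $O(\log(1/p))$. This quantity replaces the depth in the privacy bound.

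### 3.5 What vetoes cost

For small $\beta$ a veto has size about $1/\beta$, so taking $p\ll\beta^2$ makes its variance negligible. On the input $x=G$, let $Z(\lambda)=S(\lambda)-\langle\lambda,G\rangle$ be the error caused by clipping and vetoes.

**Lemma 3.5 (Noise, proved in Appendix B).** *For $\kappa\in(0,1)$ and $\beta>0$, one can choose $\theta$ and $p$ so that $\mathcal M_{\mathrm{veto}}$ is $C_\kappa h(\beta)$-DP and*
$$\mathbb E\,e^{uZ(\lambda)}\le e^{\kappa|\lambda|^2}\qquad\text{whenever }|u|\le4\text{ and }\|\lambda\|_\infty\le\beta.$$

To prove Theorem 3.3 we run the mechanism on a majorizing measure tree for $T$, dropping a record once its charge along the path would exceed $\beta$. For a suitable $\beta$ the dropped part has small $\ell_1$ norm, so a selection of small bias gains little from it.

## 4 DP BOUNDS AND THE SMALL-BUDGET REGIME

Theorem 3.3 is uninformative when $K_\eta$ is much smaller than $w$. This section gives a multiplicative bound that covers that case.

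### 4.1 The upper bound

The following is the one-record argument of Anonymous (2026), stated for conditional means.

**Theorem 4.1 (Upper bound, proved in Appendix A).** *An $\varepsilon$-DP mechanism has bias at most $\sqrt{2\varepsilon}$, and at most $\varepsilon$ if $\varepsilon\le1$. Hence $V_\varepsilon\le K_{\sqrt{2\varepsilon}}$, and $V_\varepsilon\le K_\varepsilon$ if $\varepsilon\le1$.*

### 4.2 The monotone mechanism

**Theorem 4.2 (Order of the private value, proved in Appendix D).** *Under entry-level privacy, for every finite $T$ and every $\varepsilon>0$, with $\eta=\min\{\varepsilon,\sqrt\varepsilon\}$,*
$$\frac{c\,K_\eta(T)}{\log^2(2+1/\varepsilon)}\ \le\ V_\varepsilon(T)\ \le\ \sqrt2\,K_\eta(T).$$

Large coefficients can no longer be dropped, because they may carry all of the value. We instead build the tilts by projecting the objective onto the set of conditional means of small bias. These projections are monotone with respect to the objective, so a gain in the tilt gives a gain in the objective. One logarithm comes from using only well-separated scales, and the other from the vetoes.

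### 4.3 The phase diagram

Let $\eta_\delta$ be the least bias at which $K_\eta\ge(1-\delta)w$. By Theorem 4.1, recovering a $1-\delta$ fraction of the optimum requires $\varepsilon\ge(\eta_\delta+\eta_\delta^2)/4$. By Theorem 3.3, the budget $C_\delta h(\eta_\delta)$ recovers a $1-2\delta$ fraction. Below this threshold, the value can be far smaller than both the optimum and the plain one-record bound $\varepsilon\max_t\|t\|_1$.

**Example 4.3 (Monotone regions).** Let $T$ consist of the indicators of down-sets in the grid $[n]^3$, with $n$ a power of two and entry-level privacy. For $n^{-3/2}\le\varepsilon\le1$ we have $V_\varepsilon\asymp\varepsilon^{1/3}n^2$, whereas the two simple bounds are of order $n^2$ and $\varepsilon n^3$.

To see this, let $r$ be the least power of two with $r\ge\varepsilon^{-2/3}$. Take an antichain of $c(n/r)^2$ cubes of side $r$, and include each cube exactly when its sum is positive. This has bias at most $r^{-3/2}\le\varepsilon$ and value at least $cn^2/\sqrt r$.

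Conversely, rounding a down-set to dyadic cubes of side $s$ changes $O(n^2s)$ entries and has at most $4^{(n/s)^2}$ outcomes. A union bound at each dyadic $s\ge r$ shows that the family rounded at side $r$ has width $O(n^2/\sqrt r)$. Thus $K_\varepsilon\le C(\varepsilon n^2r+n^2/\sqrt r)$, and Theorem 3.1 gives the claim.

## 5 ROW-LEVEL PRIVACY

Theorems 3.3 and 4.1 allow records of any size. For large budgets they match with no logarithm, since $h(c\sqrt\varepsilon)\le\varepsilon h(c)$ when $\varepsilon\ge1$.

**Corollary 5.1.** *For arbitrary records, $\delta\in(0,1)$ and $\varepsilon\ge1$,*
$$K_{c_\delta\sqrt\varepsilon}-\delta w\ \le\ V_\varepsilon\ \le\ K_{\sqrt{2\varepsilon}}.$$

As an illustration, let $\tau$ be the densest $k\times k$ block of an $n\times n$ matrix, with $n\ge2k$. By symmetry and (2) below, $|\mathbb E[G\mid\tau]|^2\le2\log|T|\le4k\log(en/k)$. This conditional mean is constant on each of the four rectangles cut out by the chosen rows and columns, and each rectangle has at least $k$ rows and $k$ columns. The bias is therefore at most $2\sqrt{\log(en/k)/k}$ for entries and at most $2\sqrt{\log(en/k)}$ for rows.

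Hence the full optimum is privately attainable at any fixed entry-level budget once $k\gg\log n$, and under row-level privacy once $\varepsilon\gg\log(en/k)$. Anonymous (2026) required $k\gg(\log n)^2$ for the first conclusion, and obtained the fraction $1/\sqrt2$, by an efficient mechanism, in the second.

## 6 CONCLUSION

In Gaussian optimization, the conditional means of single records decide when pure differential privacy is free. Under entry-level privacy they also determine its cost, up to a factor that depends only on the budget. We do not know whether the logarithms of $1/\varepsilon$ are necessary, or whether Theorem 4.2 extends to records of unbounded size.

## A Preliminary Results

### A.1 Known tools

**Fact A.1 (Transport; Talagrand, 1996).** For any random variable $\Xi$ there is, on an enlarged probability space, a standard Gaussian vector $G'$ independent of $\Xi$ with $\|G-G'\|_2^2\le2I(G;\Xi)$. In particular,
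$$\|\mathbb E[G\mid\Xi]\|_2^2\le2I(G;\Xi),\qquad|\mathbb E\langle G,f(\Xi)\rangle|\le\sqrt{2I(G;\Xi)}\,\|f(\Xi)\|_2.\tag{2}$$

We also use the Donsker–Varadhan inequality. If $X'$ is an independent copy of $X$, then
$$\mathbb Ef(X,\Xi)\le I(X;\Xi)+\mathbb E\log\mathbb E_{X'}e^{f(X',\Xi)}.\tag{3}$$

**Fact A.2 (Majorizing measures and Sudakov's inequality; Talagrand, 1987; 2021).** There are nested partitions $\mathcal P_0=\{T\},\mathcal P_1,\dots$ of $T$ with $|\mathcal P_n|\le2^{2^n}$ and
$$\max_{t\in T}\sum_n2^{n/2}\operatorname{diam}P_n(t)\le Cw(T),$$
where $P_n(t)$ is the cell of $\mathcal P_n$ containing $t$. If the points of $T$ are pairwise at Euclidean distance at least $d$, then $\log|T|\le C_0w(T)^2/d^2$.

**Fact A.3 (Bednorz & Latała, 2014).** Let $B(T)=\mathbb E\max_t\langle\sigma,t\rangle$, where $\sigma$ has independent uniform signs. With entry-level norms, there is $a:T\to\mathbb R^N$ such that $\max_t\|t-a(t)\|_1+w(a(T))\le CB(T)$.

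**Fact A.4 (Guo et al., 2005; Zadik, 2026, Proposition 2.3).** Let $A$ be a random element of a finite set $T'$, and let $\xi$ be an independent standard Gaussian vector. Put $\mathcal I(s)=I(A;sA+\xi)$ and $\mathsf m(s)=\|A-\mathbb E[A\mid sA+\xi]\|_2^2$. Then $\mathsf m$ is nonincreasing, $\mathcal I'(s)=s\,\mathsf m(s)$, and $\int_0^\infty\mathsf m(s)\,ds\le2w(T')$.

### A.2 Duality and the upper bound

*Proof of Lemma 2.2.* Associate with a selection the array $(\mu_t,y_t)_{t\in T}$, where $\mu_t=\Pr[\tau=t]$ and $y_t=\mathbb E[G\mathbf 1_{\tau=t}]$. The set $\mathcal Q$ of these arrays is convex. It is compact by weak-* compactness of the kernels $\Pr[\tau=t\mid G]$. The bias constraint is the closed condition $\|y_t\|_\infty\le\eta\mu_t$, so the maximum is attained and
$$K_\eta=\max_{\mathcal Q}\ \inf_a\ \sum_t\big(\langle y_t,a(t)\rangle+\eta\mu_t\|t-a(t)\|_1\big).$$
Sion's minimax theorem exchanges the two operations. For fixed $a$, the maximum over $\mathcal Q$ is the expected maximum in the statement. That expectation is at least each of $w(a(T))$ and $\eta\max_t\|t-a(t)\|_1$, and at most their sum. This gives the comparison with $K'_\eta$.

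Finally, replacing $\tau$ by an independent copy with probability $1-\alpha$ multiplies both its bias and its value by $\alpha$. So $K_{\alpha\eta}\ge\alpha K_\eta$ for $\alpha\in[0,1]$. □

*Proof of Theorem 4.1.* Let $q$ be the density of $G_i$ given the output, relative to its Gaussian law. Averaging the privacy inequality over the other records gives $\sup q\le e^\varepsilon\inf q$, and $\inf q\le1$. For a unit vector $u$ and $\varepsilon\le1$,
$$\mathbb E[\langle u,G_i\rangle q(G_i)]\le(\sup q-\inf q)\,\mathbb Eg_+\le(e^\varepsilon-1)/\sqrt{2\pi}\le\varepsilon.$$
For any $\varepsilon$, the relative entropy of $q$ is at most $\varepsilon$. The entropy inequality then bounds the same expectation by $\inf_{s>0}(\varepsilon+s^2/2)/s=\sqrt{2\varepsilon}$. □

## B Proofs for the Veto Tree Mechanism

*Proof of Theorem 3.2.* Fix a record $i$, the data and vetoes of all other records, and a root-to-leaf path. Put $r_v=|\lambda_{v,i}|$, and let $\rho\le\beta$ be the sum of $r_v$ along the path. With $\gamma_{\mathrm{root}}=0$, the probability of the path given all the vetoes is
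$$\exp\Big(\sum_{v\ne\mathrm{root}}\big(S(\lambda_v)+\psi_v\big)-\sum_v(1-\gamma_v)F_v\Big),\tag{4}$$
where both sums run along the path.

For $y\in\mathbb R$, let $F_v(y)$ be the value of $F_v$ when, at every node $u$, the term of record $i$ in $S(\lambda_u)$ is replaced by $yr_u$. Let $\phi(y)=\sum_v(1-\gamma_v)F_v(y)$, again summed along the path.

*Step 1: $\phi'\ge0$ and $0\le\phi''\le4\beta\phi'$.* Let $u_1,u_2,\dots$ be a random descent from $v$ under the modified scores. Differentiating the recursion gives
$$F_v'=\mathbb E[r_{u_1}+\gamma_{u_1}F'_{u_1}],\qquad F_v''=\operatorname{Var}(r_{u_1}+\gamma_{u_1}F'_{u_1})+\mathbb E[\gamma_{u_1}F''_{u_1}].$$
Both are nonnegative by induction. Define $\zeta_n=r_{u_n}+\gamma_{u_n}\zeta_{n+1}$, with $\zeta_n=0$ beyond the leaf. Then $F_v'=\mathbb E\zeta_1$, and the variance above is at most $\mathbb E\zeta_1^2$. We also have $\gamma_{u_1}\cdots\gamma_{u_{n-1}}\zeta_n\le\zeta_1$, and (1) gives $\sum_n\zeta_n\le\beta\sum_{k\ge0}(3/4)^k=4\beta$. Therefore
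$$F_v''\le\mathbb E\sum_n\gamma_{u_1}\cdots\gamma_{u_{n-1}}\zeta_n^2\le\mathbb E\Big[\zeta_1\sum_n\zeta_n\Big]\le4\beta F_v'.$$
Summing along the path proves the claim.

*Step 2: comparing a change of data with a veto.* Let $\alpha=\min\{1,9\theta\beta\}$. We claim that
$$\phi(y)-\phi(y-2\theta)\le\alpha\big(\phi(y)-\phi(y-b)\big).\tag{5}$$
For $\alpha=1$ this holds because $b\ge2\theta$. Otherwise, convexity bounds the left side by $2\theta\phi'(y)$. Step 1 gives $\phi'(y-s)\ge e^{-4\beta s}\phi'(y)$ for $s\ge0$. Since $b\ge1/\beta$, it follows that $\phi(y)-\phi(y-b)\ge\phi'(y)(1-e^{-4})/(4\beta)$. As $8/(1-e^{-4})<9$, we obtain (5).

*Step 3: averaging over the veto.* Put $y_k=\theta-b(k-\mathbb E\omega_i)$. When $\omega_i=k$, the term of record $i$ in $S(\lambda_u)$ lies between $(y_k-2\theta)r_u$ and $y_kr_u$, whatever $x_i$ is. Each $F_v$ is nondecreasing in every score. By (4), the probability of the path, averaged over $\omega_i$, therefore lies between
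$$A\sum_kp^ke^{(y_k-2\theta)\rho-\phi(y_k)}\qquad\text{and}\qquad A\sum_kp^ke^{y_k\rho-\phi(y_k-2\theta)},$$
where $A>0$ does not depend on $x_i$. In particular the first sum is finite.

Let $q_k\propto p^ke^{y_k\rho-\phi(y_k)}$ be normalized to sum to one. Since $y_{k+1}=y_k-b$,
$$\sum_kq_k\,e^{\phi(y_k)-\phi(y_k-b)}=\frac{e^{b\rho}}p\sum_kq_{k+1}\le\frac{e^{b\beta}}p.$$
By (5) and Jensen's inequality, the ratio of the upper bound to the lower bound is
$$e^{2\theta\rho}\sum_kq_k\,e^{\phi(y_k)-\phi(y_k-2\theta)}\le e^{2\theta\beta}\big(e^{b\beta}/p\big)^\alpha=e^\varepsilon.$$
Averaging over the other vetoes completes the proof. □

*Proof of Lemma 3.5.* Take $\theta=4\beta+\sqrt{2\log(16/\kappa)}$, $A=e^{4\beta b}$ and $p=\kappa/(64b^2A)$. The records contribute independent terms $-|\lambda_i|(X+X')$ to $Z(\lambda)$. Here $X$ and $X'$ are independent and centered, distributed as $g-\operatorname{clip}_\theta g$ and $b(\omega_i-\mathbb E\omega_i)$ respectively. Since $\theta\ge4\beta$,
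$$\mathbb E[X^2e^{4\beta|X|}]=\frac2{\sqrt{2\pi}}\int_0^\infty s^2e^{4\beta s-(\theta+s)^2/2}\,ds\le e^{-\theta^2/2}\le\frac\kappa{16}.$$
Since $\mathbb E\omega_i\le2p$ and $pA\le\frac14$,
$$\mathbb E[X'^2e^{4\beta|X'|}]\le b^2\Big(4p^2A+\sum_{k\ge1}k^2(pA)^k\Big)\le4b^2pA=\frac\kappa{16}.$$
Every centered variable satisfies $\log\mathbb Ee^{sX}\le\frac{s^2}2\mathbb E[X^2e^{|sX|}]$. Applying this with $s=-u|\lambda_i|$ and summing over records gives the moment bound.

For privacy, note that $\log(1/p)=\log(64/\kappa)+2\log b+4+8\theta\beta$. Theorem 3.2 then gives $\varepsilon\le C_\kappa\beta\log(2+1/\beta)$ for $\beta\le1$, and $\varepsilon\le C_\kappa\beta^2$ for $\beta\ge1$. □

## C Proof of Theorem 3.3

It suffices to obtain an error of $C\delta w$ for $\delta\le\frac12$. Let $\tau^*$ be a selection attaining $K_\eta$.

*The chain.* Take the partitions of Fact A.2. We may end them at a finite depth with the partition into singletons. Let $\bar d(P)$ be the diameter of a cell rounded up to a power of two, with $\bar d=0$ for singletons.

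Give the root a center $\pi(T)\in T$. A cell inherits the center of its parent if the two have the same $\bar d$, and otherwise takes one of its own points as center. Then $|t-\pi(P)|\le\bar d(P)$ for all $t\in P$. For $n\ge1$ define
$$D_n(t)=\pi(P_n(t))-\pi(P_{n-1}(t)),\qquad d_n(t)=2\bar d(P_{n-1}(t))+2^{-n}w,\qquad s_n(t)=\frac{2^{n/2}}{\delta\,d_n(t)}.$$
The increment $D_n$ has norm at most $\bar d(P_{n-1}(t))$, and it vanishes unless $\bar d$ at least halves. Hence, along every path,
$$t=\pi(T)+\sum_nD_n,\qquad\sum_{k\ge n}|D_k|\le d_n,\qquad\frac{s_n}{s_{n+1}}\le2^{-1/2},\qquad\sum_n\frac{2^n}{s_n}=\delta\sum_n2^{n/2}d_n\le C\delta w.\tag{6}$$

*Choosing the charge limit.* Let $\sigma_{n,i}=\sum_{m\le n}s_m|D_{m,i}|$. For $\beta>0$, split $D_n=\Delta_n+R_n$, where $\Delta_{n,i}=D_{n,i}\mathbf 1[\sigma_{n,i}\le\beta]$. Put
$$\tilde t=\pi(T)+\sum_n\Delta_n(t),\qquad\operatorname{rem}_\beta(t)=\sum_n\|R_n(t)\|_1.$$
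By Cauchy–Schwarz and (6),
$$\int_0^\infty\operatorname{rem}_\beta(t)\,d\beta=\sum_n\sum_i|D_{n,i}|\,\sigma_{n,i}\le\sum_nd_n\sum_{m\le n}\frac{2^{m/2}}\delta\le\frac{Cw}\delta.$$
The interval $[\eta,\eta e^{1/\delta^3}]$ has measure $\delta^{-3}$ under $d\beta/\beta$. It therefore contains a $\beta$ with
$$\beta\,\mathbb E\operatorname{rem}_\beta(\tau^*)\le C\delta^2w.\tag{7}$$
Fix this $\beta$. Put $q=\lceil4\log_2(1/\delta)\rceil$ and $\Lambda=2q\beta$, so that $\eta\le\Lambda\le C\beta/\delta$.

*The mechanism.* Use the tree of cells. The node $P_n(t)$ has tilt $s_n\Delta_n$, offset $-s_n\Lambda\|R_n\|_1$ and look-ahead weight $s_n/s_{n+1}$. These depend only on the node, and (1) holds by the definition of $\Delta_n$. Choose $\theta$ and $p$ by Lemma 3.5 with $\kappa=\delta^2$, and let $\tau\in T$ be the leaf reached. Since $h(\beta)\le e^{2/\delta^3}h(\eta)$, the mechanism is $C_\delta h(\eta)$-DP.

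*The retained part.* For a node $u$ at depth $n$, let $f_u=(S(\lambda_u)+\psi_u)/s_n$ and $\Phi_u=F_u/s_{n+1}$. The sum of $f_u$ along the path to $t$ is
$$f(t)=\langle G,\tilde t-\pi(T)\rangle-\Lambda\operatorname{rem}_\beta(t)+\mathcal Z(t),\qquad\text{where }\mathcal Z(t)=\sum_nZ(s_n\Delta_n)/s_n.$$
The children of a node $v$ at depth $n-1$ share the same $s_n$, and $\Phi_v=s_n^{-1}\log\sum_ue^{s_n(f_u+\Phi_u)}$. The choice of child has entropy at most $2^n$, so
$$\max_u\,(f_u+\Phi_u)\le\Phi_v\le\mathbb E_u[f_u+\Phi_u]+2^n/s_n.$$
Iterating and using (6) gives $\mathbb E[f(\tau)\mid G,\omega]\ge\max_tf(t)-C\delta w$.

Next, $|s_n\Delta_n|^2\le2^n/\delta^2$. By Lemma 3.5, each node at depth $n$ satisfies $\Pr[|Z(s_n\Delta_n)|>(2+y)2^n]\le2e^{-(1+y)2^n}$ for $y\ge0$. A union bound over all nodes shows that $\max_t|\mathcal Z(t)|\le C(2+y)\delta w$ with probability at least $1-Ce^{-y}$. Hence $\mathbb E\max_t|\mathcal Z(t)|\le C\delta w$.

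Comparing $\tau$ with $\tau^*$, and then using the bias of $\tau^*$ and (7),
$$\begin{aligned}\mathbb E\big[\langle G,\tilde\tau\rangle-\Lambda\operatorname{rem}_\beta(\tau)\big]&\ge\mathbb E\big[\langle G,\tilde\tau^*\rangle-\Lambda\operatorname{rem}_\beta(\tau^*)\big]-C\delta w\\&\ge K_\eta-(\eta+\Lambda)\,\mathbb E\operatorname{rem}_\beta(\tau^*)-C\delta w\ \ge\ K_\eta-C\delta w.\end{aligned}\tag{8}$$

*The dropped part.* Let $v_m$ be the node visited at depth $m$, and let $\mathcal F_m$ be generated by $(G,\omega,v_m)$. Let $\ell_m$ be the gradient in $x$, at $x=G$, of the log-probability of the step from $v_{m-1}$ to $v_m$. Since $R_n(\tau)$ is a function of $v_n$, Gaussian integration by parts gives
$$\mathbb E\langle G,R_n(\tau)\rangle=\sum_{m\le n}\mathbb E\langle\ell_m,R_n(\tau)\rangle.$$
Differentiating the recursion for $F$ shows that
$$\ell_m=\mathbb E[\xi_m\mid\mathcal F_m]-\mathbb E[\xi_m\mid\mathcal F_{m-1}],\qquad\text{where }\xi_m=\sum_{k\ge m}\frac{s_m}{s_k}\nabla_xS(\lambda_{v_k}).$$
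Block $i$ of $\nabla_xS(\lambda)$ has norm at most $|\lambda_i|$. So (1) gives $\|\xi_m\|_\infty\le\beta$, and (6) gives $|\xi_m|\le s_md_m=2^{m/2}/\delta$. Consequently $\|\ell_m\|_\infty\le2\beta$ and $|\ell_m|\le2^{1+m/2}/\delta$.

Use the first bound for the $q$ terms with $m>n-q$, and the second for the rest. Since $2^{-q/2}\le\delta^2$,
$$\Big|\sum_{m\le n}\langle\ell_m,R_n\rangle\Big|\le\Lambda\|R_n\|_1+C\delta\,2^{n/2}d_n.$$
Summing over $n$ and using (6) gives $\mathbb E\langle G,\tau-\tilde\tau\rangle\ge-\Lambda\,\mathbb E\operatorname{rem}_\beta(\tau)-C\delta w$. Adding this to (8) proves the theorem. □

## D Proof of Theorem 4.2

Privacy is entry-level throughout this appendix, and $L=\log(2+1/\varepsilon)$.

**Proposition D.1.** *There are universal $\varepsilon_0,c_0>0$ such that the following holds for $\varepsilon\le\varepsilon_0$ and $\eta=c_0\varepsilon/L$. For every selection $\tau^*$ of bias at most $\eta$ and every $a:T\to\mathbb R^N$, some $\varepsilon$-DP mechanism has an output $\tau$ with*
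$$\mathbb E\langle G,a(\tau)\rangle\ge\frac cL\,\mathbb E\langle G,a(\tau^*)\rangle-C\varepsilon\,w(a(T)).$$

*Proof of Theorem 4.2, given the proposition.* The upper bound follows from Theorem 4.1 and Lemma 2.2.

For the lower bound, first let $\varepsilon\le\varepsilon_0$. Randomized response applied to the signs of the entries produces uniform signs $\sigma$ with $\mathbb E[G\mid\sigma]=\sqrt{2/\pi}\tanh(\varepsilon/2)\,\sigma$. Maximizing $\langle\sigma,t\rangle$ shows that $\varepsilon B(T)\le CV_\varepsilon$.

Apply the proposition with $\tau^*$ attaining $K_\eta$ and with $a$ from Fact A.3. Both $\tau$ and $\tau^*$ have bias at most $\varepsilon$, so replacing $a(t)$ by $t$ changes either value by at most $C\varepsilon B(T)$. Therefore
$$V_\varepsilon\ge cK_\eta/L-C\varepsilon B(T)\ge cK_\eta/L-CV_\varepsilon.$$
Since $K_\eta\ge c_0K_\varepsilon/L$, this gives $V_\varepsilon\ge cK_\varepsilon/L^2$. Monotonicity of $V_\varepsilon$ and Lemma 2.2 extend the bound to all $\varepsilon\le1$.

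For $\varepsilon>1$, let $m=\lfloor\varepsilon\rfloor$. Split each entry into the $m$ entries $x_i/\sqrt m+\xi_{il}-\frac1m\sum_k\xi_{ik}$, where the $\xi_{il}$ are independent standard Gaussians. On Gaussian input the new entries are again independent standard Gaussians. Let $T^{(m)}$ be obtained by repeating each $t_i/\sqrt m$ exactly $m$ times. The objective is unchanged, and a $1$-DP mechanism for $T^{(m)}$ is $m$-DP for $T$. Hence $V_\varepsilon(T)\ge cK_1(T^{(m)})\ge cK_{\sqrt m}(T)\ge cK_{\sqrt\varepsilon}(T)/\sqrt2$. □

It remains to prove the proposition. Let $\mu$ be the law of $\tau^*$, restrict $T$ to its support, and let $t\sim\mu$. We may assume that $M:=\mathbb E\langle G,a(\tau^*)\rangle>0$, since otherwise a constant output suffices.

### D.1 Monotone tilts and coarse descriptions

**Lemma D.2 (Monotone tilts).** *For every integer $m\ge1$, there are maps $U_1,\dots,U_J:T\to\mathbb R^N$ and numbers $s_j>0$ with the following properties, where $r_j=\|U_j(t)\|_2>0$.*

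*(a) We have $\|U_j(t)\|_\infty\le\eta$, and $\|\mathbb E[U_j(t)\mid\Xi]\|_2^2\le2I(t;\Xi)$ for every $\Xi$.*

*(b) With $Q_j=a-U_j/s_j$, we have $\langle U_j(u)-U_j(u'),\,Q_j(u)-Q_j(u')\rangle\ge0$ for all $u,u'\in T$.*

*(c) We have $r_{j+1}=2^mr_j$ and $\sum_jr_j^2/s_j\ge M/(4m)$.*

*Proof.* Let $\mathcal C\subset L^2(\mu)$ be the set of maps $u\mapsto\mathbb E[G\mid\tau=u]$, over selections with law $\mu$ and bias at most $\eta$. This set is compact and convex. It contains $0$ and the map $Y$ given by $\tau^*$. Each of its members satisfies (a), by (2) and the data processing inequality.

Let $U^s$ be the projection of $sa$ onto $\mathcal C$, so that
$$\mathbb E\langle sa-U^s,\,U-U^s\rangle\le0\qquad\text{for all }U\in\mathcal C.\tag{9}$$
Modify a selection realizing $U^s$ by exchanging a small probability mass $\alpha$ between the outputs $u$ and $u'$, using independent randomness. The resulting map $U$ lies in $\mathcal C$. It equals $U^s(u)+\frac\alpha{\mu(u)}(U^s(u')-U^s(u))$ at $u$, is given symmetrically at $u'$, and is unchanged elsewhere. Substituting it into (9) gives (b) for $U^s$.

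Taking $U=Y$ in (9) shows that $\mathbb E\langle a,U^s\rangle\ge M/2$ for some large $s=s^{(0)}$. The norm of $U^s$ is continuous in $s$ and tends to zero as $s\to0$. So we can choose $s^{(n)}$ such that $U^{(n)}=U^{s^{(n)}}$ has norm $\rho_n=2^{-n}\rho_0$. By (9) and Cauchy–Schwarz,
$$\mathbb E\langle a,U^{(n-1)}-U^{(n)}\rangle\le\frac{\rho_n\rho_{n-1}-\rho_n^2}{s^{(n)}}=\frac{\rho_n^2}{s^{(n)}}.$$
Summing gives $\sum_{n\ge1}\rho_n^2/s^{(n)}\ge M/2$. Take a finite partial sum that is at least $M/4$, keep its best residue class modulo $m$, and reverse the order. This gives (c). □

**Lemma D.3 (Descriptions).** *Let $\rho_0,\dots,\rho_J>0$ satisfy $\rho_{j+1}\ge2\rho_j$. There are finitely valued $z_0,\dots,z_J$, conditionally independent given $t$, such that*
$$I(t;z_j)\le\rho_j^2\qquad\text{and}\qquad\sum_j\rho_je_j\le3w(a(T)),$$
*where $\bar a_j=\mathbb E[a(t)\mid z_{\le j}]$ and $e_j=\|a(t)-\bar a_j\|_2$.*

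*Proof.* Apply Fact A.4 to $A=a(t)$, which is not constant because $M>0$. If $\rho^2$ is less than the entropy of $A$, observe $sA+\xi$ with $\mathcal I(s)=\rho^2$, and put $e(\rho)=\sqrt{\mathsf m(s)}$. Otherwise observe $A$ itself, and put $e(\rho)=0$. Since $\mathcal I(s)\ge s^2\mathsf m(s)/2$,
$$\int_0^\infty e(\rho)\,d\rho=\int_0^\infty\frac{s\,\mathsf m(s)^{3/2}}{2\sqrt{\mathcal I(s)}}\,ds\le\frac1{\sqrt2}\int_0^\infty\mathsf m(s)\,ds\le\sqrt2\,w(a(T)).$$
The function $e$ is nonincreasing and the intervals $(\rho_j/2,\rho_j]$ are disjoint, so $\sum_j\rho_je(\rho_j)\le2\sqrt2\,w(a(T))$. Let $z_j$ be a sufficiently fine quantization of the observation at $\rho_j$, with independent noise for each $j$. Quantization does not increase information, and it increases the error by an arbitrarily small amount. □

### D.2 Proof of Proposition D.1

Apply Lemma D.2 with $m=\lceil\log_2(1/\varepsilon)\rceil$, and put $r_{J+1}=2^mr_J$. Then apply Lemma D.3 with $\rho_j=r_{j+1}/10$. We obtain
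$$r_j\le\varepsilon r_{j+1},\qquad I(t;z_{<j})\le r_j^2/50,\qquad\sum_{j=0}^Jr_{j+1}e_j\le30\,w(a(T)).\tag{10}$$

*The mechanism.* We use $\mathcal M_{\mathrm{veto}}$ with no look-ahead, $\beta=3\eta$, and the parameters of Lemma 3.5 for $\kappa=1/100$. It is $\varepsilon$-DP if $c_0$ is small enough. Draws that do not use the data are levels with zero tilt. Write $X=(G,\omega)$, and let $\nu_j$ be the conditional law of $t$ given $z_{<j}$.

First draw $z_0$ from its marginal law. At stage $j=1,\dots,J$, the history is $\mathcal H_{j-1}=(z_0,\tau_1,z_1,\dots,\tau_{j-1},z_{j-1})$, and we proceed as follows.

1. Let $\lambda_j(u)$ be $U_j(u)$ with every coordinate $i$ satisfying $\sum_{k<j}|U_{k,i}(\tau_k)|>\eta$ set to zero.
2. Select $\tau_j$ from the support of $\nu_j$, using the tilts $\lambda_j(\cdot)$. Choose the offsets so that, on Gaussian input, $\tau_j$ has conditional law $\nu_j$ given $\mathcal H_{j-1}$.
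3. Draw $z_j$ from its conditional law given $t=\tau_j$.

Finally, output $\tau\sim\nu_{J+1}$. The charge of any entry along any path is at most $2\eta$.

The offsets in step 2 exist. The function $\sum_u\nu_j(u)\psi_u-\mathbb E[\log\sum_ue^{S(\lambda_j(u))+\psi_u}\mid\mathcal H_{j-1}]$ is invariant under constant shifts of $\psi$, and tends to $-\infty$ as $\max\psi-\min\psi\to\infty$. So it has a maximizer, and the first-order condition there is the required law.

By induction, $(\tau_j,z_{\le j})$ has the same law as $(t,z_{\le j})$. Fix $j$ and abbreviate $\mathcal H=\mathcal H_{j-1}$, $U=U_j$, $Q=Q_j$, $\lambda=\lambda_j$ and $r=r_j$. On a zeroed coordinate, $|U_i(u)|\le\eta<\sum_{k<j}|U_{k,i}(\tau_k)|$. Hence
$$\big\|\max_u|\lambda(u)-U(u)|\big\|_2\le\sum_{k<j}r_k\le2\varepsilon r.\tag{11}$$

*Step 1: the information revealed.* Let $I_j=I(X;\mathcal H_j)=I(X;\mathcal H,\tau_j)$, with $I_0=0$. Let $\tau'$ be any variable, jointly distributed with $(X,\mathcal H)$, whose conditional law given $\mathcal H$ is $\nu_j$. The offsets have the same mean under $\tau_j$ and $\tau'$, so the Gibbs variational principle gives
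$$\mathbb ES(\lambda(\tau_j))-(I_j-I_{j-1})\ \ge\ \mathbb ES(\lambda(\tau'))-I(X;\tau'\mid\mathcal H).\tag{12}$$
For a fixed tilt $v$ with $\|v\|_\infty\le\beta$, Lemma 3.5 and Cauchy–Schwarz give $\mathbb Ee^{\pm2S(v)}\le e^{5|v|^2}$. Take $\tau'$ conditionally independent of $X$ given $\mathcal H$. By (3),
$$2\,\mathbb ES(\lambda(\tau_j))\le I_j+5r^2,\qquad-2\,\mathbb ES(\lambda(\tau'))\le I_{j-1}+5r^2.$$
Substituting into (12) gives $I_j\le3I_{j-1}+10r^2$. For small $\varepsilon_0$, induction yields
$$I_j\le11r^2,\qquad I_{j-1}\le11\varepsilon^2r^2.\tag{13}$$

*Step 2: the gain in the tilt.* We construct a better competitor for (12). By Fact A.1 and (13), there is a standard Gaussian $G'$, independent of $\mathcal H$, with $\|G-G'\|_2\le C\varepsilon r$. Given $\mathcal H$, draw $\tau''\sim\nu_j$ independently of $(X,G')$, and set $W=G'+U(\tau'')/2$. Then draw $\tau'$ afresh from the conditional law of $\tau''$ given $(W,\mathcal H)$.

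The triples $(\tau',W,\mathcal H)$ and $(\tau'',W,\mathcal H)$ have the same law. Data processing and the Gaussian channel bound give
$$I(X;\tau'\mid\mathcal H)\le I(W;\tau''\mid\mathcal H)\le r^2/8.$$
Also $\mathbb E\langle W,U(\tau')\rangle=\mathbb E\langle W,U(\tau'')\rangle=r^2/2$. By Lemma D.2(a) and (10),
$$\mathbb E\langle G',U(\tau')\rangle=\frac{r^2}2-\frac12\big\|\mathbb E[U(\tau'')\mid W,\mathcal H]\big\|_2^2\ge\Big(\frac12-\frac1{50}-\frac18\Big)r^2=0.355\,r^2.$$
Replacing $G'$ by $G$ costs at most $C\varepsilon r^2$. By (2) and (11), so does replacing $U$ by $\lambda$. Thus $\mathbb E\langle G,\lambda(\tau')\rangle\ge(0.355-C\varepsilon)r^2$.

By (3) and Lemma 3.5,
$$\mathbb EZ(\lambda(\tau_j))\le I_j+\kappa r^2,\qquad-\mathbb EZ(\lambda(\tau'))\le I_{j-1}+r^2/8+\kappa r^2.$$
Substituting these into (12),
$$\mathbb E\langle G,\lambda(\tau_j)\rangle\ge\mathbb E\langle G,\lambda(\tau')\rangle-2\big(I_{j-1}+r^2/8+\kappa r^2\big)\ge(0.085-C\varepsilon)r^2.$$
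By (2), (11) and (13), replacing $\lambda(\tau_j)$ by $U(\tau_j)$ and centering it given $\mathcal H$ costs at most a further $C\varepsilon r^2$. For small $\varepsilon_0$ we conclude that
$$\mathbb E\big\langle G,\,U(\tau_j)-\mathbb E[U(\tau_j)\mid\mathcal H]\big\rangle\ge r^2/20.\tag{14}$$

*Step 3: from the tilt to the objective.* Let $\tilde Q=Q(\tau_j)-\mathbb E[Q(\tau_j)\mid\mathcal H]$. Lemma D.2(b) implies $|Q(u)-Q(u')|\le|a(u)-a(u')|$, so $\|\tilde Q\|_2\le e_{j-1}$. Put $\chi_i=\mathbf 1[|G_i|<\theta]$. Gaussian integration by parts gives
$$\mathbb E\langle G,\tilde Q\rangle=\sum_{k\le j}\mathbb E\langle\ell_k,\tilde Q\rangle,\qquad\text{where }\ell_{k,i}=\chi_i\big(\lambda_{k,i}(\tau_k)-\mathbb E[\lambda_{k,i}(\tau_k)\mid X,\mathcal H_{k-1}]\big).$$
Since $\|\ell_k\|_2\le r_k$, the terms with $k<j$ sum to at least $-2\varepsilon re_{j-1}$.

For the term $k=j$, let $\hat\tau_j$ be a second draw from stage $j$, conditionally independent of $\tau_j$ given $(X,\mathcal H)$. Write $\partial f=f(\tau_j)-f(\hat\tau_j)$. Then
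$$\mathbb E\langle\ell_j,\tilde Q\rangle=\frac12\,\mathbb E\sum_i\chi_i\,\partial\lambda_i\,\partial Q_i.$$
The triple $(\mathcal H,\tau_j,\hat\tau_j)$ is the path of a veto tree mechanism with charge at most $3\eta=\beta$, so it is $\varepsilon$-DP. The conditional mean of each $\chi_i$ given this triple is therefore within $2\varepsilon$ of the constant $\bar\chi=\Pr[|g|<\theta]$.

We have $\|\partial\lambda\|_2\le2r$ and $\|\partial Q\|_2\le2e_{j-1}$, and (11) gives $\|\partial\lambda-\partial U\|_2\le4\varepsilon r$. Hence
$$\mathbb E\langle\ell_j,\tilde Q\rangle\ge\frac{\bar\chi}2\,\mathbb E\langle\partial U,\partial Q\rangle-C\varepsilon re_{j-1}\ge-C\varepsilon re_{j-1},$$
where the last step is Lemma D.2(b). Since $a=U/s_j+Q$, combining this with (14) gives
$$\mathbb E\langle G,a(\tau_j)-\bar a_{j-1}\rangle\ge\frac{r_j^2}{20s_j}-C\varepsilon r_je_{j-1}.\tag{15}$$

*Step 4: summing the stages.* By (2), (13) and (10),
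$$\mathbb E\langle G,a(\tau_j)-\bar a_j\rangle\le\sqrt{22}\,r_je_j\le C\varepsilon r_{j+1}e_j.$$
Subtract this from (15) and sum over $j$. The left side telescopes, with $\mathbb E\langle G,\bar a_0\rangle=0$ and $\mathbb E\langle G,\bar a_J\rangle=\mathbb E\langle G,a(\tau)\rangle$. Lemma D.2(c) and (10) now give
$$\mathbb E\langle G,a(\tau)\rangle\ge\frac M{80m}-C\varepsilon\,w(a(T)).$$
Since $m\le CL$, the proposition follows. □

## E Proof of Theorem 3.1

The upper bound is Theorem 4.1. For the lower bound let $\eta=c\varepsilon$, with $c$ small. For $T'\subset T$, let $\mathcal G(T')$ be the expected value of the selection with $\Pr[\tau=t\mid G]\propto e^{\eta\langle G,t\rangle}$ on $T'$. Then $\mathcal G(T')\ge w(T')-\log|T'|/\eta$.

*Making this selection private.* Replace each entry with $|x_i|>1$ by a fresh Gaussian conditioned on $|g|>1$, and run the selection on the result $\tilde x$. Compared with setting $\tilde x_i=0$, the probability of any output changes by a factor between $\mathbb Ee^{-\eta|\tilde x_i|}$ and $\mathbb Ee^{\eta|\tilde x_i|}$. The mechanism is therefore $\varepsilon$-DP when $c$ is small.

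On Gaussian input, $\tilde G$ is standard Gaussian and $\mathbb E[G_i\mid\tilde G]=\tilde G_i\mathbf 1[|\tilde G_i|\le1]$. Given the other entries, $\Pr[\tau_i=1]$ is a constant or an increasing logistic function $f$ of $\tilde G_i$, with $e^{-|y|}f'(0)\le f'(y)\le e^{|y|}f'(0)$. So $\mathbb E[g\mathbf 1_{|g|\le1}f(g)]\ge cf'(0)$ and $\mathbb E[gf(g)]\le Cf'(0)$. Summing over the entries gives $V_\varepsilon\ge c\,\mathcal G(T')$.

*Choosing the net.* Order $T$ as $t_1,t_2,\dots$, taking each $t_k$ farthest from $T_{k-1}=\{t_1,\dots,t_{k-1}\}$. Let $\rho_k$ be that Hamming distance, and put $\rho_{|T|+1}=0$. Then $T_k$ is $\rho_k$-separated, and every point of $T$ is within $\rho_{k+1}$ of it. Lemma 2.2 gives
$$K_\eta\le\eta\rho_{k+1}+w(T_k).$$
Let $k$ be the largest index $k\ge2$ with $w(T_k)\le\eta\rho_k/(2C_0)$, or $k=1$ if there is none.

Suppose $k\ge2$. Sudakov's inequality gives $\log k\le\eta\,w(T_k)/2$, so $\mathcal G(T_k)\ge w(T_k)/2$. If $k<|T|$, the maximality of $k$ gives
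$$\eta\rho_{k+1}\le2C_0\,w(T_{k+1})\le2C_0\big(w(T_k)+\sqrt{\rho_2}\big)\le Cw(T_k),$$
because $w(T_k)\ge w(T_2)=\sqrt{\rho_2/2\pi}$. Hence $K_\eta\le C\,\mathcal G(T_k)$.

Suppose instead that $k=1$. Then $\eta\sqrt{\rho_2}\le C$ and $K_\eta\le\eta\rho_2$, while
$$\mathcal G(T_2)=\frac{\sqrt{\rho_2}}2\,\mathbb E\big[g\tanh(\eta\sqrt{\rho_2}\,g/2)\big]\ge c\,\eta\rho_2.$$
In both cases $V_\varepsilon\ge cK_\eta$, and $K_\eta\ge cK_\varepsilon$ by Lemma 2.2. □
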